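# Optimal Polling for Coresets of Gaussian 1/f Streams: Dimension Four Is Critical

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning over a sensor network, the coordinator must decide whether to collect a sample before seeing it. Predictive coreset construction makes this decision from forecasts, but how many samples it must collect has not been determined. We answer this question up to constant factors for a Gaussian 1/f stream of length $T$, whose $d$ independent coordinates are equal-weight sums of AR(1) processes with dyadic time constants. For fixed $d$, $\delta>0$ and $\epsilon\in(0,1)$, the number of polls needed to cover all but $T^\epsilon$ of the samples within distance $\delta$ is
$$\Theta(\log^2T)\ \text{ for } d\le3,\qquad \Theta\big(\log^2T\,(\log\log T)^4\big)\ \text{ for } d=4,\qquad \Theta(\log^{d/2}T)\ \text{ for } d\ge5 .$$
A clairvoyant sampler, which sees every sample for free, must collect $\Theta(\log^{d/2}T)$ of them. Periodic and random sampling need polynomially many. Thus, not seeing the data costs only a constant factor if and only if $d\ge5$. The upper bounds are achieved in real time and without labels. The lower bounds follow from a limit on the diversity of adaptively collected samples, which holds for every forecaster and every Gaussian stream whose coordinates are independent mixtures of AR(1) processes with nonnegative coefficients.

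**Keywords:** Active learning, coreset, adaptive sampling, 1/f noise.

## 1 Introduction

A health monitoring model needs training samples from all the states its user passes through, including the rare ones. In a wireless body area network (WBAN), each sample costs sensor energy, and labels arrive only after data collection has ended. Chiu et al. [1] therefore proposed *predictive coreset construction*. The coordinator forecasts the next samples and polls those that appear far from the ones it already holds, aiming to cover the stream within a radius $\delta$. In their experiments, a few percent of the data was enough, rare classes became better represented, and forecasts did almost as well as direct access to the samples.

These observations raise two questions. How few polls can produce such a cover? How much is lost by not seeing the samples before choosing them? The analysis in [1] bounds the coverage radius, provided that $\delta$ exceeds a floor set by the forecast error. It does not bound the number of polls. It also takes the forecast error as given, although forecasts are computed from earlier polls and deteriorate when polls are scarce.

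In this work, we charge for every observation, including those made only to improve the forecast. We answer both questions for Gaussian 1/f streams, and we show that no other Gaussian mixture of AR(1) processes in our model allows a large ball to be covered at a lower order of cost. The 1/f spectrum is a natural case for WBAN, as it is a classical feature of heart rate [2].

### 1.1 Related Work

**Coreset-based active learning.** Sener and Savarese [3] related the training loss to the coverage radius when all unlabeled samples are available. Chiu et al. [1] extended this to dependent samples and noisy forecasts. *We study the cost of obtaining the cover when the only information about the stream comes from paid polls.*

**Sampling of random processes.** Remote estimation optimizes sampling times to track the current value of a process [4]. Quick search allocates observations among many streams to find a rare one [5]. Our objective is to collect representatives of all the states of one stream. Mixtures of AR(1) processes are a standard model of long memory [6], and superposed time scales have been proposed as a source of biological 1/f noise [7].

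**Search in Gaussian landscapes.** For a general centered Gaussian prior on $T$ points, about $T^{\alpha^2}$ evaluations suffice to reach a fraction $\alpha$ of the expected maximum [8]. Tree structure permits much faster search [9, 10]. Our steering routine is closest to the block-greedy search of Addario-Berry and Maillard [10]. They also sketch a version that estimates internal nodes by averaging leaves and uses $n^{2+o(1)}$ queries at depth $n$. We borrow both ideas. These works seek one high value and may query in any order. *We cover a whole $d$-dimensional region in one pass through time, with matching lower bounds.*

Our lower bound uses three classical devices: averaging a tree over random shifts, as in [11]; the correspondence between Gaussian trees and electrical networks [12]; and the logarithmic test function from the theory of conformal capacity.

### 1.2 Summary of Contributions

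Throughout, $d$ and $\delta$ are fixed, and $\Phi_d(u)$ denotes $u^4$ for $d\le3$, $u^4\ln^4u$ for $d=4$, and $u^d$ for $d\ge5$.

1) For every Gaussian mixture stream (Definition 1), covering a ball of radius $u$ requires $\Omega(\Phi_d(u))$ polls. This holds even for a policy that knows the spectrum and can poll the past (Theorem 3.1 and Corollary 3.4).

2) For Gaussian 1/f streams, a real-time algorithm achieves $O(\Phi_d(u))$ polls for all radii up to any fixed fraction, less than one, of $\sqrt{2\ln T}$. If the component weights are known only to be equal within a constant factor, the same cost holds up to a proportionally smaller radius (Theorem 4.2).

3) For equal weights, we deduce the optimal cost of covering all but $T^\epsilon$ samples, and we compare it with clairvoyant and open-loop sampling (Theorem 5.1).

**Roadmap.** Section 2 states the problem, Section 3 gives the lower bound, Section 4 gives the algorithm, Section 5 compares it with benchmarks, and Section 6 concludes. **All proofs are in Appendix A.**

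## 2 Background and Formulation

### 2.1 Stream Model

**Definition 1.** A *mixture stream* is a centered stationary Gaussian process $(X_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ with independent coordinates, each having an autocovariance
$$\rho(t)=\int_{[0,1)}r^{|t|}\,w(dr)$$
for some probability measure $w$. The measure may differ between coordinates, and $0^0=1$.

**Definition 2.** Let $T=2^J$ and $\nu\ge1$. A *$\nu$-flat 1/f stream* is $X_t=\sum_{j=0}^{J-1}Y^j_t$, where the $Y^j$ are independent. The coordinates of $Y^j$ are independent centered stationary Gaussian AR(1) processes with coefficient $r_j=1-2^{-j}$ and variance $w_j$. The weights satisfy $\sum_jw_j=1$ and $1/\nu\le Jw_j\le\nu$. The case $\nu=1$ is *the 1/f stream*.

Its spectral density is of order $1/(J|\omega|)$ for $1/T\le|\omega|\le\pi$. We write
$$c_*:=\frac{2\ln2}{\nu},\qquad U:=\sqrt{c_*J},\qquad H_l(t):=\sum_{j\ge l}Y^j_t .$$
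Thus $H_l$ is the part of the stream that varies on time scales of at least $2^l$. For $\nu=1$, we have $U=\sqrt{2\ln T}$.

### 2.2 Sampling Policies

A *poll* at epoch $t$ reveals and collects $X_t$. A policy with budget $m$ polls at most $m$ distinct epochs and may use independent randomness.

- An *open-loop* policy chooses its epochs independently of the stream.
- An *adaptive* policy chooses each epoch from the results of earlier polls, in any temporal order.
- A *causal* policy is an adaptive policy whose epochs increase. This includes the algorithm of [1] with any forecaster that is fed by the collected samples and its own predictions.

For comparison, a *clairvoyant* sampler sees every sample and pays only for those it keeps. This is Case 3 in [1].

### 2.3 Problem: Coreset Construction by Polling

A set is a *$\delta$-cover* of $A$ if every point of $A$ is within distance $\delta$ of it. The collected samples form a *$(\delta,\epsilon)$-coreset* if they are a $\delta$-cover of all but at most $T^\epsilon$ of $X_1,\dots,X_T$. We seek the smallest budget that produces one with probability at least $2/3$.

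*Remark:* This is the coverage requirement of [1], without a weight cap and with a polynomially small fraction of outliers. We do not ask the coordinator to identify which collected sample represents each unpolled epoch.

## 3 Theoretical Foundation

### 3.1 A Bound on the Diversity of Collected Samples

Let $N$ be the largest number of collected samples whose pairwise distances are at least $\delta$. Trivially $N\le m$. Up to dimension four, $N$ must be much smaller.

**Theorem 3.1.** For every mixture stream and every adaptive policy with budget $m\ge1$,
$$\mathbb E\,N^{4/d}\le Cm\quad(d\le3),\qquad\qquad \mathbb E\,[N\ln^4N]\le Cm\quad(d=4),$$
where $C$ depends only on $\delta$.

The proof has a statistical part and a geometric part. Let $I_l(t)$ be the dyadic interval $[k2^l,(k+1)2^l)$ containing $t$. Given a vector $\Delta_I\in\mathbb R^d$ for each dyadic interval, define
$$\Gamma:=\sum_{l\ge0}\Big(\sum_{|I|=2^l}\|\Delta_I\|^4\Big)^{1/4}.$$

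**Lemma 3.2.** For every mixture stream and every adaptive policy with budget $m$, there are random vectors $\Delta_I$ such that $X_t=\sum_l\Delta_{I_l(t)}$ at every polled epoch and $\mathbb E\,\Gamma^4\le Cd^4m$. Here $C$ is an absolute constant.

**Lemma 3.3.** Suppose that $\Gamma<\infty$ and that $N\ge1$ points of the form $x_t=\sum_l\Delta_{I_l(t)}$ have pairwise distances at least $\delta$. Then $N^{1/d}\le1+2\Gamma/\delta$. If $d=4$, then also $N^{1/4}\ln N\le43\,\Gamma/\delta$.

### 3.2 Implication for Coreset Construction

**Corollary 3.4.** Suppose that an adaptive policy on a mixture stream collects a $\delta$-cover of a ball of radius $u\ge2$ with probability at least $1/2$. Then its budget is at least $c\,\Phi_d(u)$, where $c>0$ depends only on $d$ and $\delta$.

*Remark:* Lemma 3.2 places the collected samples at the leaves of a tree whose edges are charged by the fourth power of their length. This suggests a design. We will show that a share $v$ of the variance of a 1/f stream can displace the samples by a distance $D$ at a cost of $O(D^4/v^3)$ polls. Covering the ball takes about $(u/D)^d$ such moves at each dyadic distance $D$. The total cost is of order
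$$\sum_D\Big(\frac uD\Big)^d\frac{D^4}{v_D^3},\qquad\text{subject to }\sum_Dv_D\le1. \tag{1}$$
Long moves dominate for $d\le3$, and short moves dominate for $d\ge5$. For $d=4$, all $\Theta(\log u)$ distances compete equally for variance, which gives the factor $\ln^4u$.

## 4 Algorithm Design

The coordinator cannot influence the stream, but it can wait for the slow components to take a useful value. They then stay nearly fixed while it does the same with faster components. We call this *steering*.

### 4.1 Sampling by Recursive Steering

Algorithm 1 uses at most $vJ$ components below index $a$ to move the slow part of the signal close to a target $z$. It depends on two constants, $\beta\in(0,1)$ and an integer $p$.

> **Algorithm 1: Steer$(z,D,a,v)$**, called at time $\tau$
>
> 1. Set $\beta_1=(1+\beta)/2$, $K=\lceil D^2/(c_*\beta_1^2pv)\rceil$, $k=\lfloor vJ/K\rfloor$, $l_n=a-nk$ and $W=p^{1/4}\sqrt k$. Let $q$ be the power of two in $[pJ/k,\,2pJ/k)$.
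> 2. Poll at $\tau_0=\tau+2^a$. Let $y$ be the projection of $z-X_{\tau_0}$ onto the ball of radius $D$ about the origin. Write $y=\|y\|e$ with $e$ a unit vector, and set $h=\sqrt J\|y\|/K$.
> 3. For each stage $n=1,\dots,K$, go through $i=0,\dots,2^p-1$:
>    - Set $x_i=2^{l_{n-1}}(1+i2^{-p})$.
>    - Poll the $q$ epochs with spacing $2^{l_n}/q$ that end at $\tau_{n-1}+x_i$. Let $A_i$ be the average of $\sqrt J\langle e,X_t\rangle$ over them.
>    - If $|A_i-A_0-h|\le W$, or if $i=2^p-1$, set $\tau_n=\tau_{n-1}+x_i$ and end the stage.
> 4. Return at time $\tau_K$. The *bottom index* of the call is $b=l_K$.

Algorithm 2 applies steering recursively. A level-$i$ cube has side $s_i=2^is_0$ and splits into $2^d$ cubes of level $i-1$. Fix a finite $\delta/2$-net of a level-0 cube and translate it to all the others. A cube is *done* when each of its net points is within $\delta/2$ of a collected sample.

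> **Algorithm 2: Visit$(Q)$**, for a level-$i$ cube $Q$ with center $z_Q$
>
> Make the following attempt. If $Q$ is not done afterwards, make it once more.
>
> 1. Run Steer$(z_Q,D_i,a_i,v_i)$. Let $b_i$ be its bottom index.
> 2. If $i\ge1$, run Visit on each of the $2^d$ subcubes of $Q$.
> 3. If $i=0$, wait $2^{b_0-1}$ epochs and then make $n_0$ polls with spacing $\lfloor2^{b_0-1}/n_0\rfloor$.

To cover the ball of radius $u\le\alpha U$ about the origin, where $\alpha<1$, we choose $L$ with $\chi u/2<s_L\le\chi u$. We then visit every cube of the level-$L$ grid that meets the ball. The parameters are $\beta=\alpha^{1/3}$, $c_0=(1-\beta)/3$, and
$$D_L=(1+\chi\sqrt d)u,\qquad v_L=\beta,\qquad a_L=J-g,$$
$$D_i=(3+\sqrt d)s_i,\qquad v_i=\frac{c_0}{14}\Big(\frac1L+2^{-i/4}+2^{-(L-i)/4}\Big),\qquad a_i=b_{i+1}-d-4\qquad(i<L).$$
The constants $\chi,g,p,s_0,n_0$ are fixed in Appendix A.3. The three terms of $v_i$ serve the three regimes of (1).

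### 4.2 Performance Analysis

Let $C_0=4\sqrt{d\nu}$. We call the stream *regular up to time $\tau$* if, for all $j$ and all $0\le t'\le t\le\tau$,
$$\|Y^j_t\|\le C_0,\qquad \|Y^j_t-Y^j_{t'}\|\le C_0\sqrt{(t-t')/2^j}. \tag{2}$$
Each inequality fails with probability at most $2de^{-4J}$, and there are $O(J4^J)$ of them up to time $T$. Hence the stream is regular up to $T$ with probability $1-o(1)$. In the analysis, "the past" includes the past of every component $Y^j$.

**Lemma 4.1.** Fix $d$, $\nu$, $\beta\in(0,1)$ and $\xi>0$. There are constants $p,D_*,c,C>0$ such that the following holds on every $\nu$-flat 1/f stream. Suppose that
$$a\le J,\qquad a-vJ\ge\log_2(2J),\qquad D_*\le D\le\beta vU,$$
and that Steer$(z,D,a,v)$ is called at a stopping time $\tau$.

1. It makes at most $CD^4/v^3$ polls and returns at a time $\tau'\le\tau+5\cdot2^a$.
2. If $\|H_a(\tau)-z\|\le D$, then, given the past at $\tau$, the probability that the stream is regular up to $\tau'$ and $\|H_b(\tau')-z\|>\xi D$ is at most $e^{-cD^2}$.

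**Theorem 4.2.** Fix $d$, $\nu$, $\delta>0$ and $\alpha,\eta\in(0,1)$. There are $C$ and $J_0$ such that the following holds for $J\ge J_0$ and $2\le u\le\alpha U$. On every $\nu$-flat 1/f stream, a causal policy with budget $C\,\Phi_d(u)$, polling only in $[1,T]$, collects a $\delta$-cover of $\{x:\|x\|\le u\}$ with probability at least $1-\eta$. The policy depends on the weights $w_j$ only through $\nu$.

By Corollary 3.4, this budget is optimal up to a constant in every dimension.

*Remark:* The same rate governs a basic training task. Suppose that labels are a function of the sample. The nearest-neighbor rule trained on the cover is then correct at every point of the ball whose $\delta$-neighborhood has a single label, however rare that label is.

Conversely, place $\Theta(u^d)$ centers at mutual distance at least $5\delta$ in the ball, and give the $2\delta$-ball around each an independent fair binary label. Expected accuracy $3/4$ over the centers requires a sample from half of these small balls on average. By Theorem 3.1 and the bound $N\le m$, this takes $\Omega(\Phi_d(u))$ polls.

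## 5 Performance Evaluation

We compare causal polling analytically with two benchmarks.

**Theorem 5.1.** Fix $d$, $\delta>0$ and $\epsilon\in(0,1)$. On the 1/f stream, as $T=2^J\to\infty$, the smallest budget that yields a $(\delta,\epsilon)$-coreset with probability at least $2/3$ is as follows.

| Sampler | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Clairvoyant | $\Theta(\log^{d/2}T)$ | $\Theta(\log^2T)$ | $\Theta(\log^{d/2}T)$ |
| Causal or adaptive | $\Theta(\log^2T)$ | $\Theta(\log^2T\,(\log\log T)^4)$ | $\Theta(\log^{d/2}T)$ |

Open-loop policies need at least $T^{(1-\epsilon)^2-o(1)}$ polls in every dimension.

*Remark:* Feedback reduces the cost from polynomial to polylogarithmic, and the ability to poll the past saves at most a further constant factor. From dimension five on, the polls spent on finding new states are within a constant factor of those needed to record them.

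## 6 Conclusion

We determined the order of the polling cost of coreset construction on Gaussian 1/f streams. It matches the clairvoyant cost exactly when the dimension is at least five. The lower bound applies to all mixture streams, whereas the matching algorithm is proved only for 1/f streams. Our constants are large, and we make no claim about performance at the stream lengths used in experiments.

## A Appendix: Supporting Proofs

We use three standard facts.

- *Burkholder–Davis–Gundy.* If the $c_k$ are predictable and the $g_k$ are conditionally standard Gaussian, then $\mathbb E(\sum c_kg_k)^4\le C\,\mathbb E(\sum c_k^2)^2$.
- *Sudakov–Fernique.* If one centered Gaussian vector has increments of variance at least those of another, then its expected maximum is at least as large.
- *Gaussian concentration.* If all entries of a Gaussian vector have variance at most $\sigma^2$, then its maximum has variance at most $\sigma^2$ and is $\sigma$-sub-Gaussian about its mean.

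### A.1 Proofs for Section 3

**Proof of Lemma 3.2.** By the triangle inequality, it suffices to treat one coordinate, which we also call $X_t$. The symbol $\lesssim$ hides absolute constants. We may assume that the polled set $S$ has exactly $m$ elements.

Let $\rho_i$ be the part of $\rho$ coming from $2^i\le1/(1-r)<2^{i+1}$. Put $w_i=\rho_i(0)$ and $R_i=w_0+\dots+w_i$. Terms with $w_i=0$ are omitted from sums over $i$.

*Step 1: a martingale bound.* Let $\Sigma=(\rho(s-t))_{s,t\in S}$, which is invertible by (5) below. For $\varphi:\mathbb Z\to\mathbb R$, define
$$M(\varphi)=\varphi_S^\top\Sigma^{-1}X_S,\qquad \Lambda(\varphi)=\varphi_S^\top\Sigma^{-1}\varphi_S=\max_{y\in\mathbb R^S}\,(2y^\top\varphi_S-y^\top\Sigma y).$$
Cholesky factorization in the order of polling gives $M(\varphi)=\sum_kc_kg_k$ with $\sum_kc_k^2=\Lambda(\varphi)$. Here $g_k$ is the standardized innovation of the $k$-th poll, which is standard Gaussian given the earlier polls. The coefficient $c_k$ depends only on the first $k$ polled epochs, so it is predictable. Hence
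$$\mathbb E\,M(\varphi)^4\lesssim\mathbb E\,\Lambda(\varphi)^2. \tag{3}$$

*Step 2: comparison with a random tree.* Define the tent $\theta_j(t)=(1-|t|/2^j)_+$, and put
$$\tilde w_j=\frac1{30}\sum_{i\ge j}3^{j-i}w_i,\qquad \tilde R_j=\tilde w_0+\dots+\tilde w_j .$$
We only use levels with $\tilde w_j>0$, which include $j=0$. For $j\le i$,
$$\tilde w_j\ge3^{j-i}w_i/30,\qquad \tilde R_j\ge3^{j-i}R_i/30. \tag{4}$$

At frequency $\omega$, write $\lambda=2-2\cos\omega$. The Fourier transform of $\theta_j$ satisfies
$$0\le\hat\theta_j\le\min(2^j,\,4\cdot2^{-j}/\lambda)\le\frac{5\cdot2^{-j}}{4^{-j}+\lambda}.$$
The transform of $r^{|t|}$ is at least $(1-r)/((1-r)^2+\lambda)$. If $r$ contributes to $\rho_i$, this is at least $2^{j-i}\hat\theta_j/10$ for each $j\le i$. Combine these inequalities with weights $\frac13(\frac23)^{i-j}$, whose sum is at most one, and integrate over $r$. For every $j$, we obtain
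$$\Sigma\succeq\Big(\sum_{l\le j}\tilde w_l\,\theta_l(s-t)\Big)_{s,t\in S}. \tag{5}$$

Shift the level-$j$ dyadic partition by $\sum_{l<j}\sigma_l2^l$, where the $\sigma_l$ are independent fair bits. The shifted partitions are nested, and $s,t$ share a level-$j$ cell with probability $\theta_j(s-t)$. For a level-$j$ cell $I$ that meets $S$, define
$$K_I(s,t)=\sum_{l\le j}\tilde w_l\,\mathbf 1\{s,t\text{ share a level-}l\text{ cell}\}\quad(s,t\in S\cap I),\qquad \gamma(I)=\mathbf 1^\top K_I^{-1}\mathbf 1 .$$
Set $\gamma(I)=0$ for the other cells.

The right side of (5) is the average over $\sigma$ of the block-diagonal matrix with blocks $K_I$. Likewise, $\theta_j(\cdot-t)$ is the average of the indicator of the cell containing $t$. The variational formula for $\Lambda$ therefore gives
$$\Lambda(\theta_j(\cdot-t))\le\mathbb E_\sigma\,\gamma(\text{the level-}j\text{ cell containing }t). \tag{6}$$

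*Step 3: a budget for the $\gamma(I)$.* Consider only cells that meet $S$. At level 0, $\gamma(I)=1/\tilde w_0$. At level $j\ge1$, let $b$ be the sum of $\gamma$ over the children of $I$. The Sherman–Morrison formula gives $\gamma=\gamma(I)=b/(1+\tilde w_jb)$. By induction, $\tilde R_{j-1}b\ge1$ and $e(I):=\gamma-1/\tilde R_j\ge0$. Moreover,
$$\tilde R_{j-1}b-\tilde R_j\gamma=\tilde w_j\gamma\,(\tilde R_{j-1}b-1)\ge\tilde w_j\gamma\,(\tilde R_j\gamma-1)\ge\tilde w_j\tilde R_j\,e(I)^2 .$$
The first inequality holds because the identity shows that $\tilde R_{j-1}b\ge\tilde R_j\gamma$.

The quantity $\tilde R_j\sum_{|I|=2^j}\gamma(I)$ equals $m$ at level 0. Telescoping shows that the numbers
$$m_j:=\tilde w_j\tilde R_j\;\mathbb E\sum_{|I|=2^j}e(I)^2$$
satisfy $\sum_jm_j\le m$. The expectation here is over both $S$ and $\sigma$.

For a random function $f$, define the shift-invariant norm
$$\|f\|_{(l)}=\sup_{t_0}\Big(\mathbb E\sum_{t\in t_0+2^l\mathbb Z}f(t)^4\Big)^{1/4}.$$
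Let $G_j(t)=M(\theta_j(\cdot-t))$. Each level-$j$ cell contains exactly one point of $t_0+2^j\mathbb Z$, and at most $m$ cells meet $S$. By (3), (6) and Jensen's inequality, $\|G_j\|_{(j)}\lesssim z_j$, where
$$z_j:=m^{1/4}\tilde R_j^{-1/2}+\big(m_j/(\tilde w_j\tilde R_j)\big)^{1/4}.$$
A grid of spacing $2^l$ is contained in $2^{(j-l)_+}$ grids of spacing $2^j$. Hence
$$\|G_j\|_{(l)}\lesssim2^{(j-l)_+/4}z_j. \tag{7}$$

*Step 4: expansion in tents.* Successive linear interpolation on the grids $2^i\mathbb Z,\dots,\mathbb Z$ writes any $\varphi$ as
$$\varphi=\sum_{j\le i}\sum_k\beta_{jk}\,\theta_j(\cdot-k2^j).$$
Here $\beta_{ik}=\varphi(k2^i)$. For $j<i$, the coefficient vanishes for even $k$, and for odd $k$ it equals
$$\beta_{jk}=-2^{j-1}\sum_s\theta_j(s-k2^j)\,\nabla^2\varphi(s),$$
where $\nabla^2$ is the central second difference.

The second difference of $r^{|t|}$ has $\ell^1$ norm $4(1-r)$, so $\|\nabla^2\rho_i\|_1\le4w_i2^{-i}$. At each $s$, the level-$j$ tents sum to one, and their absolute first differences sum to $2^{1-j}$. It follows that

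- $\sum_k|\beta_{jk}|\lesssim w_i2^{j-i}$ for every translate of $\rho_i$;
- $\sum_k|\beta_{jk}|\lesssim w_i2^{-i}$ for every translate of the first difference of $\rho_i$.

For $j=i$, both bounds follow by summing a geometric series. Consequently, the lag-$2^l$ difference of $\rho_i$ has $\sum_k|\beta_{jk}|\lesssim w_i2^{\min(j,l)-i}$.

Put $F_i(t)=M(\rho_i(\cdot-t))$ and $\mathcal L_i=w_i\sum_{j\le i}2^{7(j-i)/8}z_j$. By linearity, $M(\varphi(\cdot-t))=\sum_{j,k}\beta_{jk}G_j(t+k2^j)$. Also, $\min(j,l)+(j-l)_+/4\le(7j+l)/8$. Minkowski's inequality and (7) now give
$$\|F_i\|_{(i)}\lesssim\mathcal L_i,\qquad \|F_i-F_i(\cdot-2^l)\|_{(l)}\lesssim2^{(l-i)/8}\mathcal L_i\quad(l<i). \tag{8}$$

By (4) and the inequality $2^{-7/8}\sqrt3<0.95$,
$$\mathcal L_i\lesssim\sum_{n=0}^i0.95^n\Big[m^{1/4}w_iR_i^{-1/2}+(w_iR_i^{-1/3})^{3/4}m_{i-n}^{1/4}\Big].$$
For $0<a<1$, we have $\sum_iw_iR_i^{-a}\le\int_0^1x^{-a}dx$. Applying Hölder's inequality in $i$ for each $n$ yields $\sum_i\mathcal L_i\lesssim m^{1/4}$.

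*Step 5: the representation.* Let $I$ be an unshifted dyadic interval of length $2^l$. Let $t_I$ be its left endpoint and $I'$ its parent. Define
$$y_I=\sum_{i\ge l}F_i(t_I),\qquad \Delta_I=y_I-y_{I'}=F_l(t_I)+\sum_{i>l}\big(F_i(t_I)-F_i(t_{I'})\big).$$
For $t\in S$, we have $y_{I_0(t)}=M(\rho(\cdot-t))=X_t$. Since $|F_i|\le w_i\|\Sigma^{-1}X_S\|_1$, we also have $y_{I_l(t)}\to0$. Thus $X_t=\sum_l\Delta_{I_l(t)}$.

Finally, $t_I-t_{I'}\in\{0,2^l\}$, so (8) gives
$$(\mathbb E\,\Gamma^4)^{1/4}\lesssim\sum_l\sum_{i\ge l}2^{(l-i)/8}\mathcal L_i\lesssim m^{1/4}.\qquad\square$$

**Proof of Lemma 3.3.** Rescale so that $\delta=1$. By a volume comparison, a ball of radius $r$ contains at most $(1+2r)^d$ of the points. Since $\|x_t\|\le\Gamma$, the first claim follows.

Now let $d=4$, and let $P$ be the index set of the points. The $n$-th nearest point to any $y$ is at a distance $r$ with $1+r\ge(1+n^{1/4})/2$. This has two consequences. First, for every $P'\subseteq P$ and every $y$,
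$$\sum_{t\in P'}\frac1{1+\|y-x_t\|}\le\sum_{n\le|P'|}2n^{-1/4}\le\frac83|P'|^{3/4}.$$
So the function $y\mapsto\sum_{t\in P'}\ln(1+\|y-x_t\|)$ is Lipschitz with constant $\frac83|P'|^{3/4}$. Second, since $(1+n^{1/4})/2\ge n^{1/8}$,
$$\sum_{t\in P}\ln(1+\|x_t\|)\ge\tfrac18\ln N!\ge\tfrac1{16}N\ln N .$$

Let $y_I$ be the sum of $\Delta$ over $I$ and its ancestors. Along the intervals containing $t$, it runs from $x_t$ to $0$. Telescoping along these paths gives
$$\sum_{t\in P}\ln(1+\|x_t\|)=\sum_I\sum_{t\in P\cap I}\ln\frac{1+\|y_I-\Delta_I-x_t\|}{1+\|y_I-x_t\|}\le\frac83\sum_I\|\Delta_I\|\,|P\cap I|^{3/4}.$$
By Hölder's inequality at each level, the right side is at most $\frac83\Gamma N^{3/4}$. Comparing the two bounds proves the second claim. $\square$

**Proof of Theorem 3.1 and Corollary 3.4.** Raise the bounds of Lemma 3.3 to the fourth power and apply Lemma 3.2. This proves the theorem.

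If the collected samples are a $\delta$-cover of a ball of radius $u$, then a maximal $\delta$-separated subset of them is a $2\delta$-cover. Hence $N\ge(u/2\delta)^d$. For $u\ge4\delta$, the corollary follows from the theorem when $d\le4$, and from $N\le m$ when $d\ge5$. For smaller $u$, it follows from $m\ge1$. $\square$

### A.2 Analysis of Steering

In this subsection, $O(\cdot)$ hides constants depending only on $d$ and $\nu$. We first show that a stage is likely to contain a suitable candidate.

**Lemma A.1.** Let $p\le k\le l\le J$. For $0\le i<2^p$, let $B_i$ be one coordinate of $\sqrt J\sum_{l-k\le j<l}Y^j$ at time $i2^{l-p}$. Put $\mu=\mathbb E\max_iB_i$.

1. As $p\to\infty$, $\mu\ge(1-o(1))\sqrt{c_*pk}$, uniformly in the other parameters.
2. For each $h\in[0,\mu]$, the variable $\min_i|B_i-h|$ has sub-Gaussian norm $O(\sqrt k)$.

*Proof.* Suppose that $|i-i'|\ge2^x$ for an integer $0\le x<p$. Using $r_j^t\le e^{-t/2^j}$ and $\sum_{n\ge0}e^{-2^n}<1$, we get
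$$\tfrac\nu2\,\mathbb E(B_i-B_{i'})^2\ge\sum_{n=0}^{x+k-p}(1-e^{-2^n})\ge x+k-p\ge xk/p .$$

Let $s=\lfloor\sqrt p\rfloor$. Keep the indices that have $\lfloor p/s\rfloor$ digits in base $2^s$, all of them even. If the highest digit at which two such indices differ has position $x\ge0$, then they differ by at least $2^{sx}$.

Compare $B$ with the branching random walk that reads the digits from the top and adds an independent $\mathcal N(0,sk/(\nu p))$ increment at every position except position 0. By the display, the increments of $B$ have variance at least those of this walk. Choosing the best of the $2^{s-1}$ children at each step, and applying Sudakov–Fernique, gives
$$\mu\ge(\lfloor p/s\rfloor-1)\sqrt{sk/(\nu p)}\,(1-o(1))\sqrt{2s\ln2}.$$
This proves part 1.

For part 2, let $\mu_n=\mathbb E\max_{i<2^n}B_i$, so that $\mu_0=0$ and $\mu_p=\mu$. The maximum over $2^{n+1}$ indices is the larger of two variables, each with mean $\mu_n$ and variance at most $\nu k$. Hence $\mu_{n+1}\le\mu_n+\sqrt{\nu k}$, and some $\mu_n$ is within $\sqrt{\nu k}$ of $h$. Gaussian concentration for $\max_{i<2^n}B_i$ completes the proof. $\square$

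We also need a forecasting bound. Suppose that the stream is regular up to a stopping time $\tau$, that $l'\le l$, and that $2^{l-1}\le x\le2^{l+2}$. Given the past at $\tau$, the vector $H_{l'}(\tau+x)$ is Gaussian with coordinate variances at most one, and
$$\big\|\mathbb E[H_{l'}(\tau+x)\mid\text{past}]-H_l(\tau)\big\|\le10C_0. \tag{9}$$
This follows from $1-r_j^x\le x/2^j$ for $j\ge l$, and $r_j^x\le2^j/x$ for $j<l$.

**Proof of Lemma 4.1.** We choose $p$ large, and then $D_*$ large.

*Step 1: parameters and cost.* Since $K\ge D_*^2/(c_*p)$ is large, $vJ/K\ge(1-1/K)\,p\,(\beta_1/\beta)^2\ge p$. Thus $k\ge p$ and $k\ge(1-1/p)vJ/K$. It follows that
$$h^2\le\frac{D^2J}{K^2}\le\frac{\beta_1^2c_*pk}{1-1/p}.$$
For large $p$, this gives $h\le2\sqrt{pk}$ and, by Lemma A.1, $h\le\mu$.

We have $q\le2J\le2^{l_n}\le2^{l_{n-1}-p}$, so the polled epochs are increasing integers. Their number is at most
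$$1+K2^pq=O(p2^pK^2/v)\le CD^4/v^3.$$
The duration is at most $2^a+2\sum_n2^{l_{n-1}}\le5\cdot2^a$. This proves part 1.

For part 2, we may restrict to the event that the stream is regular up to $\tau_0$. In Steps 2 and 3, we condition on the past at $\tau_0$, project all signals onto $e$, and multiply them by $\sqrt J$.

*Step 2: one stage.* Fix $n$ and write $l=l_{n-1}$. Let $\tilde Y^j$ be an AR(1) process started from an independent stationary value. Drive it by the innovations of $Y^j$ during $(\tau_{n-1},\tau_n]$, and by independent auxiliary innovations afterwards. The $\tau_n$ are stopping times, so the families $(\tilde Y^j)_j$ built in different stages are independent stationary copies of the components.

For $0\le x\le\tau_n-\tau_{n-1}$,
$$Y^j_{\tau_{n-1}+x}=\tilde Y^j_x+r_j^x\,(Y^j_{\tau_{n-1}}-\tilde Y^j_0). \tag{10}$$
Every polled offset lies in $[2^{l-1},2^{l+1}]$, where $|r_j^x-\mathbf 1\{j\ge l\}|\le2\cdot2^{-|j-l|}$. Define
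$$B_i=\sum_{l_n\le j<l}\tilde Y^j_{x_i},\qquad o_n=\sum_j2^{-|j-l|}|Y^j_{\tau_{n-1}}|,\qquad \tilde o_n=\sum_j2^{-|j-l|}|\tilde Y^j_0| .$$
Consider a candidate $i$ that the stage reaches. Up to an error of $2o_n+2\tilde o_n$, the quantities $A_i-H_l(\tau_{n-1})-B_i$ and $H_{l_n}(\tau_{n-1}+x_i)-H_l(\tau_{n-1})-B_i$ equal, respectively,
$$E_i=\operatorname*{avg}_x\Big[\sum_{j\ge l}(\tilde Y^j_x-\tilde Y^j_0)+\sum_{l_n\le j<l}(\tilde Y^j_x-\tilde Y^j_{x_i})+\sum_{j<l_n}\tilde Y^j_x\Big],\qquad E_i'=\sum_{j\ge l}(\tilde Y^j_{x_i}-\tilde Y^j_0).$$
The average is over the $q$ offsets used for $A_i$.

An increment of $\tilde Y^j$ over lag $x$ has variance at most $2\nu x/2^j$. The average of $\tilde Y^j$ over the $q$ offsets has variance at most $\nu(1/q+2^{j+1-l_n})$. Since $J/q\le k/p$, both $E_i$ and $E_i'$ have variance $O(k/p)$.

Put $\psi_n^j=\max_i|\tilde Y^j_{x_i}-r_j^{x_i}\tilde Y^j_0|$, which has sub-Gaussian norm $O(\sqrt p)$. Define
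$$\zeta_n=2\tilde o_n+\max_i|E_i|+\max_i|E_i'|+|B_0|+|B_{2^p-1}|+\min_i|B_i-h|+\sum_j2^{-|j-l_n|}\psi_n^j .$$
By these variance bounds and Lemma A.1, $\zeta_n$ has sub-Gaussian norm $O(\sqrt k)$. The $\zeta_n$ are independent, as each is a function of the copy built in its own stage.

Let $Z_n=2o_n+\zeta_n$. Every candidate reached satisfies $|A_i-A_0-B_i|\le3Z_n$. We bound the stage error $|H_{l_n}(\tau_n)-H_l(\tau_{n-1})-h|$ in two cases.

- If some candidate passes the test, the error is at most $W+4Z_n$.
- If none passes, then all candidates are reached, including the one closest to $h$. This forces $4Z_n>W$. The stage ends at the last candidate, with error at most $h+2Z_n\le(4h/W+2)Z_n$.

Since $h/W\le2p^{1/4}$, both cases give
$$|H_{l_n}(\tau_n)-H_{l_{n-1}}(\tau_{n-1})-h|\le W+10p^{1/4}Z_n. \tag{11}$$

*Step 3: the bias left by earlier stages.* By (10),
$$|Y^j_{\tau_n}|\le\exp(-2^{l_{n-1}-j})\,|Y^j_{\tau_{n-1}}|+\psi_n^j .$$
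Set $\psi_0^j=|Y^j_{\tau_0}|$ and unroll this recursion in $\sum_no_n$. If $j\ge l_n$, the coefficient of $\psi_n^j$ is at most $2\cdot2^{l_n-j}$. If $j<l_n$, it is at most $2^{j-l_n}+3\exp(-2^{l_n-j})\le4\cdot2^{j-l_n}$. Therefore
$$\sum_no_n\le4o_1+4\sum_n\zeta_n .$$
Regularity gives $o_1\le3C_0\sqrt J$. A Chernoff bound gives $\sum_n\zeta_n=O(K\sqrt k)$ with probability at least $1-e^{-K}$.

Now sum (11) over $n$ and return to the original units. Since $Kk\le vJ$, with the same probability,
$$|\langle e,\,H_b(\tau_K)-H_a(\tau_0)-y\rangle|=O\big(p^{1/4}(\sqrt{Kv}+1)\big)=O(p^{-1/4}D+p^{1/4}).$$
By the choice of $p$ and $D_*$, this is at most $\xi D/4$.

*Step 4: the remaining errors.* There are three.

- Given the past at $\tau_0$, the part of the stream orthogonal to $e$ is independent of $\tau_K$. By (9), the orthogonal part of $H_b(\tau_K)-H_a(\tau_0)$ is $O(1)$ plus a conditionally centered Gaussian vector with coordinate variances at most one.
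- Projection onto a ball is 1-Lipschitz, and $\|z-H_a(\tau)\|\le D$. Hence $\|y-(z-H_a(\tau))\|\le\|X_{\tau_0}-H_a(\tau)\|$. Applying (9) at time $\tau$ bounds this in the same way.
- By (2), $\|H_a(\tau_0)-H_a(\tau)\|\le4C_0$.

For large $D_*$, each of these is at most $\xi D/4$, except with probability exponentially small in $D^2$. Since $K\ge D^2/(c_*p)$, part 2 follows. $\square$

### A.3 Proof of Theorem 4.2

*Step 1: constants.* Choose $\chi\le1/\sqrt d$ small enough that $D_i\le\beta v_iU$ for every $i$. For $i=L$, it suffices that $1+\chi\sqrt d\le\alpha^{-1/3}$. For $i<L$, use $D_i\le(3+\sqrt d)\chi2^{i-L}U$ and $v_i\ge c_02^{-(L-i)/4}/14$.

At most $n_*=(4/\chi+2)^d$ top-level cubes meet the ball. Choose an integer $g$ with $2^g\ge12n_*$. Apply Lemma 4.1 with $\xi=\min\{\chi/4,\,1/(3+\sqrt d)\}$, so that $\xi D_i\le s_i$. Put
$$\eta_0=\min\{2^{-d-4},\ \eta/(6n_*)\}.$$
Choose $s_0\ge\max\{D_*,(d+8)C_0\}$ so large that $e^{-cs_i^2}\le\eta_04^{-i}$ for all $i$. Note that $D_i\ge s_i$.

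We may assume that $u$ exceeds a large constant, since covering a larger ball of constant radius only changes $C$. We have $\sum_{i<L}v_i\le c_0$ and $L=O(\log J)$. For large $J$, therefore, $a_i-v_iJ\ge c_0J$ at every level, and Lemma 4.1 applies to all calls.

*Step 2: timing.* By induction, a level-$i$ visit lasts at most $12\cdot2^{a_i}$ epochs. Indeed, steering takes at most $5\cdot2^{a_i}$. The rest of an attempt takes at most $2^{b_i}$, because $2^d\cdot12\cdot2^{a_{i-1}}\le2^{b_i}$ for $i\ge1$, and by construction for $i=0$. Started at time 0, the whole run ends by time $T$.

For the analysis, halt the run as soon as regularity fails, and do not count unfinished calls as failures. Say that a level-$i$ steering call *succeeds* if it returns with $\|H_{b_i}-z_Q\|\le s_i$. Say that a visit is *prepared* if it is at level $L$, or if the latest steering call of its parent succeeded.

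Every steering call in a prepared visit satisfies the hypothesis of Lemma 4.1(2). At level $L$, this holds because $\|H_{a_L}\|\le gC_0$ and $\|z_Q\|\le(1+\chi\sqrt d/2)u$. At level $i<L$, (2) shows that $H_{b_{i+1}}$ has moved by at most $4C_0$ since the parent's call returned, and that $\|H_{a_i}-H_{b_{i+1}}\|\le(d+4)C_0$. Hence
$$\|H_{a_i}-z_Q\|\le2s_i+\tfrac{\sqrt d}2s_i+(d+8)C_0\le D_i .$$
Such a call therefore fails with conditional probability at most $\eta_04^{-i}$.

*Step 3: level 0.* Condition on the past at the end of a successful level-0 steering call. The next $n_0$ samples are jointly Gaussian. By (9), their means are within $s_0+10C_0$ of $z_Q$. For large $J$, their coordinate variances lie in $[c_0/(2\nu),1]$. With $t=\lfloor2^{b_0-1}/n_0\rfloor$, covariances between distinct samples are at most
$$\frac\nu J\sum_j\min\{2^j/t,\ 1,\ 2^{b_0+1-j}\}=O\Big(\frac{\log(2n_0)}J\Big).$$
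For fixed $n_0$, their joint law is thus within $o(1)$ of the product of its marginals in total variation, uniformly over the past.

Each marginal gives the $\delta/2$-ball around each net point of $Q$ a probability bounded below by a positive constant independent of $n_0$. Choose $n_0$, and then $J_0$, so that these polls leave $Q$ not done with probability at most $\eta_0$.

*Step 4: failure probability.* Let $f_i$ be the worst-case conditional probability that an attempt in a prepared level-$i$ visit ends with its cube not done. A visit fails only if both attempts fail. Hence
$$f_0\le2\eta_0,\qquad f_i\le\eta_04^{-i}+2^df_{i-1}^2 .$$
Since $\eta_0\le2^{-d-4}$, induction gives $f_i\le2\eta_04^{-i}$. Some top-level visit therefore fails with probability at most $2\eta_0n_*\le\eta/3$.

*Step 5: number of polls.* Fix a level $l$. For $i\ge l$, let $2^{d(i-l)}\kappa_i$ be the worst-case conditional expected number of level-$l$ attempts inside a prepared level-$i$ visit. Then $\kappa_l\le2$. Any level-$(i-1)$ visit, prepared or not, contains at most $2^{i-l}2^{d(i-1-l)}$ such attempts. Thus
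$$\kappa_i\le(1+f_i)\,(\kappa_{i-1}+\eta_04^{-i}2^{i}),$$
and all the $\kappa_i$ are bounded by an absolute constant.

By Lemma 4.1(1), the expected number of polls is at most a constant times
$$\sum_{l=0}^L2^{d(L-l)}\,2^{4l}\,v_l^{-3}.$$
Up to constants, $v_l^{-3}$ is bounded by each of $2^{3(L-l)/4}$, $L^3$ and $2^{3l/4}$. These three bounds give, respectively, $O(2^{4L})$ for $d\le3$, $O(L^42^{4L})$ for $d=4$, and $O(2^{dL})$ for $d\ge5$. Since $2^L=\Theta(u)$, the expectation is $O(\Phi_d(u))$.

Stop the policy when it has used $3/\eta$ times this bound. By Markov's inequality, this adds at most $\eta/3$ to the failure probability. For large $J$, irregularity adds at most another $\eta/3$. $\square$

### A.4 Proof of Theorem 5.1

Here $\nu=1$ and $U=\sqrt{2\ln T}$.

*Upper bounds.* Choose $\alpha<1$ with $\alpha^2>1-\epsilon$. The expected number of samples outside the ball of radius $\alpha U$ is $T^{1-\alpha^2+o(1)}=o(T^\epsilon)$. It therefore suffices to cover the samples inside this ball.

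Theorem 4.2 does so causally with $O(\Phi_d(U))$ polls. A clairvoyant sampler keeps each sample in the ball that is farther than $\delta$ from all those already kept. It keeps at most $(1+2U/\delta)^d$ samples.

*Adaptive and clairvoyant lower bounds.* Now take $\alpha$ small, with $\alpha^2<\min\{1/4,1-\epsilon\}$. Choose $\Theta(U^d)$ centers at mutual distance at least $5\delta$, whose $\delta$-balls lie in the ball of radius $\alpha U$. For a center $z$, let $V_z$ count the $t\in[1,T]$ with $\|X_t-z\|\le\delta$. Then $\mathbb EV_z=\Omega(T^{1-\alpha^2})$, which exceeds $2T^\epsilon$ for large $T$.

For $1\le t\le T$,
$$\rho(t)\le\min\Big\{1-\frac1J,\ \frac{\log_2(2T/t)}J\Big\}.$$
On the ball of radius $\alpha U$, the joint density of two samples at lag $t$, divided by the product of their marginal densities, is at most
$$(1-\rho(t)^2)^{-d/2}\,e^{\rho(t)\alpha^2U^2}\le(1-\rho(t)^2)^{-d/2}\,(2T/t)^{2\alpha^2}.$$
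Average this over pairs of epochs. Pairs with $1\le t\le T/J^{d+1}$ contribute $O(J^{d/2-(d+1)(1-2\alpha^2)})=o(1)$. For larger lags, $\rho(t)=o(1)$. The diagonal contributes $1/\mathbb EV_z=o(1)$ to the second-moment ratio. Hence, uniformly in $z$,
$$\frac{\mathbb EV_z^2}{(\mathbb EV_z)^2}\le\int_0^1\!\!\int_0^1\Big(\frac2{|x-y|}\Big)^{2\alpha^2}dx\,dy+o(1).$$

The integral tends to one as $\alpha\to0$. For a small fixed $\alpha$ and large $T$, Chebyshev's inequality gives $\Pr\{V_z\le T^\epsilon\}\le1/12$. By Markov's inequality, with probability at least $5/6$, at least half of the centers have $V_z>T^\epsilon$.

A $(\delta,\epsilon)$-coreset must contain a sample within $2\delta$ of each such center, and these samples are $\delta$-separated. So any sampler that succeeds with probability $2/3$ has $N=\Omega(U^d)$ with probability at least $1/2$. This is the clairvoyant lower bound. For adaptive policies, Theorem 3.1 and the bound $N\le m$ give $m=\Omega(\Phi_d(U))$.

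*Open-loop lower bound.* Fix $\epsilon'\in(\epsilon,1)$ and put $l'=\lceil\epsilon'J\rceil$. Apply Lemma A.1(1) with $l=J$ and $k=p=J-l'$, together with Gaussian concentration. With probability $1-o(1)$, the first coordinate of $H_{l'}$ reaches $(1-\epsilon'-o(1))U$ at some multiple of $2^{l'}$ in $[0,T)$. By (2), it stays within $4C_0$ of that value for the next $2^{l'}$ epochs.

The process $X-H_{l'}$ is independent of $H_{l'}$ and has coordinate variances at most one. By Markov's inequality, with probability $1-o(1)$, its first coordinate exceeds $-\ln J$ in at least half of those epochs.

Thus more than $T^\epsilon$ samples have first coordinate at least $(1-\epsilon'-o(1))U$, and a coreset must contain a sample within $\delta$ of one of them. By a union bound, $m$ open-loop polls collect a sample this large with probability at most $mT^{-(1-\epsilon')^2+o(1)}$. Letting $\epsilon'\downarrow\epsilon$ completes the proof. $\square$
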